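\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf On Initial Values of Iteratively Reweighted $\ell_1$ Algorithms for the Piece-wise Exponential Penalty with Coupled Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the piece-wise exponential (PiE) penalty $\lambda(1-e^{-|x|/\sigma})$ in one variable, Lin, Li and Liu determined when the iteratively reweighted $\ell_1$ (IRL1) algorithm reaches the proximal point, and gave an initial value with which it always does. We extend both results to $n$ variables coupled by a positive definite matrix $Q$. For every $Q$, a continuous initialization rule that always succeeds exists if and only if $\lambda\le\sigma^2\lambda_{\min}(Q)$. If the off-diagonal entries of $Q$ are nonpositive, then along each ray of positive data IRL1 with a fixed initial value fails on a union of at most $n$ intervals, which we identify up to their endpoints. For such $Q$, all $\lambda$ and $\sigma$, and data of any sign, we also construct initial values in time polynomial in the input length and $\log(1/r)$. From them IRL1 converges linearly to the global minimizer, except when the data lie within $r$ of one of $2n$ thresholds on an increasing line. In one variable, we replace the bisection behind the known initial value by one square root and one exponential.
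\end{abstract}

\section{Introduction}

Concave penalties are used in sparse estimation because they shrink large coefficients less than the $\ell_1$-norm does. The resulting problems are nonconvex. A standard method for them is the iteratively reweighted $\ell_1$ (IRL1) algorithm \cite{Candes,Zou}, which solves a sequence of weighted $\ell_1$ problems. General theory guarantees convergence to a critical point \cite{Ochs}. Whether that point is a global minimizer depends on the initial value.

This paper concerns the piece-wise exponential (PiE) penalty \cite{Bradley}
\[
f_\sigma(t)=1-e^{-|t|/\sigma},\qquad \sigma>0.
\]
Given $\lambda>0$, a symmetric positive definite matrix $Q\in\bR^{n\times n}$ and $\tau\in\bR^n$, put $\|x\|_Q^2:=x^TQx$ and
\begin{equation}\label{eq:F}
F_\tau(x):=\frac12\|x-\tau\|_Q^2+\lambda\sum_{i=1}^nf_\sigma(x_i),\qquad
\prox^Q_{\lambda f_\sigma}(\tau):=\arg\min_{x\in\bR^n}F_\tau(x).
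\end{equation}
This is the proximal operator in the metric $Q$. Equivalently, it is PiE-penalized least squares with Gram matrix $Q$. We call $Q$ a \emph{Stieltjes matrix} if moreover $Q_{ij}\le0$ for $i\ne j$. An example is the denoising of a sparse and smooth signal on a graph, where the loss is $\frac12\|x-b\|^2+\frac12\sum_{i<j}c_{ij}(x_i-x_j)^2$ with $c_{ij}\ge0$. There $Q\tau$ is the observed signal $b$.

The case $n=1$, and with it the case of diagonal $Q$, is well understood. The proximal operator was studied by Malek-Mohammadi et al.\ \cite{Malek} and characterized by Liu, Zhou and Lin \cite{LZL}. Following the analysis of the log-sum penalty by Prater-Bennette, Shen and Tripp \cite{Prater}, Lin, Li and Liu \cite{LLL} proved for $Q=1$ that IRL1 always finds the proximal point when $\lambda\le\sigma^2$. For $\lambda>\sigma^2$ they found the interval of $\tau$ on which a given initial value fails. They removed this interval by starting from $0$ or from $\tau$, according to a threshold computed by bisection. Their paper is the closest to ours. Its arguments rest on the fact that a scalar problem has only two candidate minimizers.

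With coupled variables there can be exponentially many local minimizers, and concave-penalized least squares with a general design is strongly NP-hard \cite{Chen}. For Stieltjes matrices, the $\ell_0$-penalized problem can be solved in polynomial time \cite{Atamturk,Han}, and solution paths for the $\ell_0$, $\ell_1$ and capped $\ell_1$ penalties are compared in \cite{He}. The $\ell_0$ algorithms use the convexity of the problem on a fixed support, which fails for PiE. Methods for continuous submodular minimization \cite{Axelrod,Bach} do apply to \eqref{eq:F}, but their cost at accuracy $\eps$ is polynomial in $1/\eps$.

We carry the results of \cite{LLL} over to every dimension. Theorem \ref{th:1} gives, for every $Q$, the exact range of $\lambda$ in which the initial value is irrelevant, and shows that outside this range no continuous rule works. Theorem \ref{th:2} describes where IRL1 fails for Stieltjes matrices. Theorem \ref{th:3} supplies initial values for these matrices at a cost polynomial in the input length and $\log(1/\eps)$. Theorem \ref{th:4} makes the scalar rule explicit.

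Section \ref{sec:2} collects the known results that we use. Section \ref{sec:3} develops the basic properties of the iteration and states the theorems. Section \ref{sec:4} contains the technical lemmas and the longer proofs, and Section \ref{sec:5} concludes.

\section{Existing results for $\prox_{\lambda f_\sigma}$ and other tools}\label{sec:2}

Throughout, $w(t):=\frac\lambda\sigma e^{-|t|/\sigma}$. The first two lemmas concern $n=1$, $Q=1$ and $\tau>0$, where IRL1 reads $x^{(k+1)}=(\tau-w(x^{(k)}))_+$. Let $W_0$ be the principal branch of the Lambert W function, and let $x_1(\tau):=\tau+\sigma W_0(-\frac{\lambda}{\sigma^2}e^{-\tau/\sigma})$.

\begin{lemma}\label{lem:scalar}{\rm\cite{LZL}}
Let $\lambda>\sigma^2$. There is $\bar\tau\in[\sigma(1+\ln\frac\lambda{\sigma^2}),\frac\lambda\sigma]$ such that $\prox_{\lambda f_\sigma}(\tau)$ equals $\{0\}$, $\{0,x_1(\tau)\}$ and $\{x_1(\tau)\}$ for $\tau<\bar\tau$, $\tau=\bar\tau$ and $\tau>\bar\tau$, respectively.
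\end{lemma}

\begin{lemma}\label{lem:LLL}{\rm\cite[Theorems 3.3, 3.4 and 3.8]{LLL}}
Let $x^{(0)}\ge0$, and let $x^{(\infty)}$ be the limit of IRL1.
\begin{itemize}
\item[\bf(i)] If $\lambda\le\sigma^2$, then $x^{(\infty)}\in\prox_{\lambda f_\sigma}(\tau)$.
\item[\bf(ii)] Let $\lambda>\sigma^2$, $\theta:=\min_{0\le x\le x^{(0)}}(x+w(x))$ and $\tau\notin\{\theta,\bar\tau\}$. Then $x^{(\infty)}\notin\prox_{\lambda f_\sigma}(\tau)$ if and only if $\tau$ lies between $\theta$ and $\bar\tau$.
\item[\bf(iii)] Let $\lambda>\sigma^2$. If $x^{(0)}=0$ for $\tau\le\bar\tau$ and $x^{(0)}=\tau$ for $\tau>\bar\tau$, then $x^{(\infty)}\in\prox_{\lambda f_\sigma}(\tau)$.
\end{itemize}
\end{lemma}

In higher dimension, convergence will come from the following lemma. Here $\partial$ is the limiting subdifferential, and $z$ is \emph{critical} if $0\in\partial G(z)$.

\begin{lemma}\label{lem:KL}
Let $G:\bR^n\to\bR$ be continuous and subanalytic.
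\begin{itemize}
\item[\bf(i)] {\rm\cite[Theorem 3.1]{BDL}} For each critical point $z$ there are $C>0$ and $\nu\in(0,1)$ such that $|G(x)-G(z)|^\nu\le C\dist(0,\partial G(x))$ for all $x$ near $z$.
\item[\bf(ii)] {\rm\cite[Theorem 2.9]{ABS}} A bounded sequence $\{x^{(k)}\}$ converges to a critical point if, for some $c,c'>0$ and all $k$,
\begin{gather*}
G(x^{(k+1)})+c\|x^{(k+1)}-x^{(k)}\|^2\le G(x^{(k)}),\\
\dist(0,\partial G(x^{(k+1)}))\le c'\|x^{(k+1)}-x^{(k)}\|.
\end{gather*}
\end{itemize}
\end{lemma}

Inequalities between vectors, the sign, the maximum $\vee$ and the minimum $\wedge$ are taken entrywise. A function $G$ is \emph{submodular} if $G(x\vee y)+G(x\wedge y)\le G(x)+G(y)$. Functions of one coordinate are submodular, and so is $-x_ix_j$. Hence $F_\tau$ is submodular when $Q$ is a Stieltjes matrix.

We need two algorithmic facts. Running times count bit operations, and $[N]:=\{1,\dots,N\}$. An \emph{implication} is a condition on $m\in[N]^n$ of the form ``$m_i\ge p\Rightarrow m_j>q$'', with $p,q\in[N]$ and possibly $i=j$. Bounds on one coordinate are special cases. A set defined by implications is closed under $\vee$ and $\wedge$, and the map $m\mapsto\{(i,p):p\le m_i\}$ turns it into a ring family. Submodular minimization over ring families therefore gives the next lemma.

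\begin{lemma}\label{lem:SFM}{\rm\cite[Chapter 10]{GLS}, \cite{Schrijver}}
Let $\cL\subseteq[N]^n$ be defined by a list of implications, and let $W:\cL\to\mathbb{Q}$ be submodular. One can minimize $W$, or find that $\cL$ is empty, in time polynomial in $n$, $N$ and the time needed to evaluate $W$.
\end{lemma}

The central-cut ellipsoid method works in rounds. In each round it proposes a rational point $y$ and is answered with a rational vector $g\ne0$. Its volume estimate has the following form.

\begin{lemma}\label{lem:ell}{\rm\cite[Section 3.2]{GLS}}
Let $R\ge s>0$ be given rationals. Suppose that some cube $Z\subseteq[-R,R]^n$ of side $s$ satisfies $g^T(x-y)\le0$ for all $x\in Z$ in every round. Then the number of rounds is at most an explicit polynomial in $n$ and the lengths of $R$ and $s$. Whatever the answers are, the points proposed in these rounds have polynomial length and are computed in polynomial time.
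\end{lemma}

\section{Analysis of IRL1 for computing $\prox^Q_{\lambda f_\sigma}$}\label{sec:3}

We abbreviate
\[
P(\tau):=\prox^Q_{\lambda f_\sigma}(\tau),\qquad E_\tau(x):=F_\tau(x)-\min F_\tau,\qquad \mu:=\lambda_{\min}(Q).
\]
Replacing the penalty by its tangent at $(|x_1^{(k)}|,\dots,|x_n^{(k)}|)$ gives Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{IRL1 in the metric $Q$}\label{alg}
{\bf Input} $Q$, $\lambda$, $\sigma$, $\tau$ and $x^{(0)}\in\bR^n$.

{\bf For} $k=0,1,\dots$, set $x^{(k+1)}:=T_\tau(x^{(k)})$, where
\[
T_\tau(x):=\arg\min_{y\in\bR^n}\Big\{\frac12\|y-\tau\|_Q^2+\sum_{i=1}^nw(x_i)|y_i|\Big\}.
\]
{\bf Output} The limit $x^{(\infty)}$.
\end{algorithm}

The subproblem is strongly convex, so $T_\tau(x)$ is continuous in $(\tau,x)$. Its solution $y$ is characterized by
\begin{equation}\label{eq:opt}
(Q(\tau-y))_i=w(x_i)\zeta_i,\qquad |\zeta_i|\le1,\qquad \zeta_i=\sign(y_i)\ \text{ if }y_i\ne0.
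\end{equation}
Up to a constant, its objective majorizes $F_\tau$ and agrees with $F_\tau$ at $x$. Therefore
\begin{equation}\label{eq:descent}
F_\tau(T_\tau(x))+\frac\mu2\|T_\tau(x)-x\|^2\le F_\tau(x).
\end{equation}
Since $F_\tau-\frac\lambda\sigma\|\cdot\|_1$ is continuously differentiable, the critical points of $F_\tau$ are exactly the fixed points of $T_\tau$. By \eqref{eq:opt}, each critical point $x$ satisfies
\begin{equation}\label{eq:bound}
\|x-\tau\|\le C_0:=\frac{\lambda\sqrt n}{\sigma\mu}.
\end{equation}

For $x$ with support $S$, the Hessian of $F_\tau$ in the variables $x_S$ is
\[
H(x):=Q_{SS}-\frac1\sigma\diag(w(x_i))_{i\in S}.
\]
We identify vectors supported in $S$ with elements of $\bR^S$, and regard the empty matrix as positive semidefinite. Because $w$ is convex on each half-line, \emph{the function $x\mapsto d^TH(x)d$ is concave on each set of vectors with a common sign vector}, for every $d$. This property takes over the role that the Lambert W function has in one variable.

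\begin{lemma}\label{lem:H}
Let $x$ have support $S$.
\begin{itemize}
\item[\bf(i)] If $|d_i|\le|x_i|$ for all $i$, then
\[
d^TH(x)d\ge-2E_\tau(x)+\frac1{12\sigma^3}\sum_{i\in S}w(x_i)d_i^4.
\]
\item[\bf(ii)] Let $x$ and $x'$ be critical for $F_\tau$ and $F_{\tau'}$, respectively, with $\sign x=\sign x'$. Put $d:=x'-x$ and $\bar H:=\int_0^1H(x+sd)\,ds$. Then $(Q(\tau'-\tau))_S=\bar Hd$ and $\bar H\succeq\frac12(H(x)+H(x'))$. If $d\neq0$, then $d^T\bar Hd>\frac12d^T(H(x)+H(x'))d$.
\item[\bf(iii)] The set $P(\tau)$ contains at most one point with a given sign vector. A critical point $x$ of $F_\tau$ lies in $P(\tau)$ if and only if $H(x)\succeq0$ and some point of $P(\tau)$ has the same sign vector as $x$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The points $x\pm d$ lie in the closed orthant of $x$, so
\begin{align*}
-2E_\tau(x)&\le F_\tau(x+d)+F_\tau(x-d)-2F_\tau(x)\\
&=d^TQd-\sigma\sum_{i\in S}w(x_i)\big(2\cosh(d_i/\sigma)-2\big).
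\end{align*}
Now use $2\cosh a-2\ge a^2+a^4/12$.

(ii) The gradient of $F_\tau$ in the variables indexed by $S$ equals $0$ at $x$ and $(Q(\tau'-\tau))_S$ at $x'$. This gives the identity. The matrix inequality follows from concavity. The strict inequality holds because $s\mapsto d^TH(x+sd)d$ has second derivative $-\sigma^{-3}\sum_iw(x_i+sd_i)d_i^4<0$.

(iii) By (i), $H\succeq0$ at every point of $P(\tau)$. By (ii) with $\tau'=\tau$, two critical points with the same sign vector and with $H\succeq0$ coincide. Both claims follow.
\end{proof}

For a Stieltjes matrix $Q$, call $u$ an \emph{increasing direction} if $Qu>0$. Such a vector is positive. Indeed, $d:=(-u)_+$ satisfies $0\le d^TQu\le-d^TQd$, so $u\ge0$, and $u_i=0$ would then give $(Qu)_i\le0$.

\begin{proposition}\label{prop}
\begin{itemize}
\item[\bf(i)] Algorithm \ref{alg} converges to a critical point of $F_\tau$. For each $\tau$ there is $\Delta(\tau)>0$ such that $E_\tau(x^{(0)})<\Delta(\tau)$ implies $x^{(\infty)}\in P(\tau)$.
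\item[\bf(ii)] Let $Q$ be a Stieltjes matrix. If $Q\tau<Q\tau'$, $x\in P(\tau)$ and $x'\in P(\tau')$, then $x\le x'$.
\item[\bf(iii)] Let $Q$ be a Stieltjes matrix, and let $\tau(t)=\tau^0+tu$ with $u$ an increasing direction. There are $2n$ real \emph{thresholds} $t_i^-\le t_i^+$ such that every $x\in P(\tau(t))$ has $x_i<0$ if $t<t_i^-$, $x_i=0$ if $t_i^-<t<t_i^+$, and $x_i>0$ if $t>t_i^+$. If $t$ is not a threshold, then $P(\tau(t))$ is a single point.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The function $F_\tau$ is continuous, coercive and semianalytic, and the iterates are bounded by \eqref{eq:descent}. In the notation of \eqref{eq:opt}, the vector $((w(y_i)-w(x_i))\zeta_i)_i$ belongs to $\partial F_\tau(y)$ and has norm at most $\frac\lambda{\sigma^2}\|y-x\|$. Thus Lemma \ref{lem:KL} (ii) applies. If no $\Delta(\tau)$ existed, there would be critical points $z_j$ with $0<E_\tau(z_j)\to0$. A subsequence would converge to a point of $P(\tau)$, contrary to Lemma \ref{lem:KL} (i).

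(ii) This is the monotonicity argument of Topkis \cite{Topkis78}. Submodularity gives
\[
F_\tau(x\wedge x')+F_{\tau'}(x\vee x')\le F_\tau(x)+F_{\tau'}(x')-(Q\tau'-Q\tau)^T(x-x')_+,
\]
and optimality of $x$ and $x'$ forces $(x-x')_+=0$.

(iii) Let $t_i^+$ be the infimum of those $t$ for which some $x\in P(\tau(t))$ has $x_i>0$. Let $t_i^-$ be the supremum of those $t$ for which some $x\in P(\tau(t))$ has $x_i<0$. Both are finite by \eqref{eq:bound} and $u>0$. The claims follow from (ii) and Lemma \ref{lem:H} (iii).
\end{proof}

\subsection{Comparing the IRL1 solution with $\prox^Q_{\lambda f_\sigma}$}

We say that an initial value \emph{succeeds} at $\tau$ if $x^{(\infty)}\in P(\tau)$, and that it \emph{fails} otherwise. The two theorems below are proved in Section \ref{sec:4}. The first extends Lemma \ref{lem:LLL} (i) and adds a converse.

\begin{theorem}\label{th:1}
For every positive definite $Q$, the following are equivalent.
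\begin{itemize}
\item[\bf(i)] $\lambda\le\sigma^2\lambda_{\min}(Q)$.
\item[\bf(ii)] Every initial value succeeds at every $\tau\in\bR^n$.
\item[\bf(iii)] There is a continuous map $\tau\mapsto x^{(0)}(\tau)$ such that $x^{(0)}(\tau)$ succeeds at $\tau$ for every $\tau\in\bR^n$.
\end{itemize}
\end{theorem}

The second extends Lemma \ref{lem:LLL} (ii). The scalar assumption $\tau>0$ becomes $Q\tau>0$. So let $Q$ be a Stieltjes matrix, and consider a ray $\tau=tu$, $t>0$, with $v:=Qu>0$. Let $\bar t_i:=t_i^+$ be the thresholds of Proposition \ref{prop} (iii) for $\tau^0=0$. Define
\begin{gather*}
h_j(x):=\frac{(Qx)_j+w(x_j)}{v_j},\\
\alpha_i:=\inf_{x\ge0,\ x_i>0}\ \max_{j\in\supp x}h_j(x),\qquad
\beta_i:=\sup_{x\ge0,\ x_i=0}\ \min_{1\le j\le n}h_j(x).
\end{gather*}

\begin{theorem}\label{th:2}
Let $Q$ be a Stieltjes matrix, let $\lambda,\sigma>0$, and let $\tau=tu$ with $Qu>0$ and $t>0$. Then $0\le\alpha_i\le\bar t_i\le\beta_i<\infty$ for all $i$. Moreover:
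\begin{itemize}
\item[\bf(i)] If $t\notin\bigcup_i[\alpha_i,\beta_i]$, then every initial value succeeds.
\item[\bf(ii)] Let $x^{(0)}\ge0$ be constant or, more generally, nondecreasing in $t$. There are $\theta_i\in[\alpha_i,\beta_i]$ such that $x_i^{(\infty)}=0$ for $t<\theta_i$ and $x^{(\infty)}_i>0$ for $t>\theta_i$. If $t$ differs from all $\theta_i$ and all $\bar t_i$, then
\[
x^{(0)}\text{ fails at }tu\quad\Longleftrightarrow\quad t\in\bigcup_{i=1}^n\big(\min\{\theta_i,\bar t_i\},\,\max\{\theta_i,\bar t_i\}\big).
\]
\item[\bf(iii)] For $x^{(0)}=\tau$ one has $\theta_i=\alpha_i$, and for $x^{(0)}=0$ one has $\theta_i=\beta_i$.
\end{itemize}
\end{theorem}

\begin{remark}\rm
For $n=1$, $Q=u=1$ and $\lambda>\sigma^2$, the numbers $\alpha_1$, $\bar t_1$, $\beta_1$ are the three points $\sigma(1+\ln\frac\lambda{\sigma^2})$, $\bar\tau$, $\frac\lambda\sigma$ of \cite{LLL}. At the endpoints excluded in (ii), success is characterized by Lemma \ref{lem:H} (iii).

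The number $n$ of intervals is best possible. For $Q=I$, $\lambda>\sigma^2$ and $x^{(0)}=0$, the intervals are $(\bar\tau/u_i,\lambda/(\sigma u_i))$. They are nonempty because $0$ is not a local minimizer of the scalar problem at $\tau=\lambda/\sigma$, and they are disjoint when the ratios $u_{i+1}/u_i$ are large.
\end{remark}

\subsection{Choices of initial values}

When $\lambda>\sigma^2\mu$, Theorem \ref{th:1} shows that a successful rule must be discontinuous. The scalar rule jumps between two supports. A rule in $n$ variables has to choose among $3^n$ sign vectors. For Stieltjes matrices this choice can be made in polynomial time, with no restriction on the signs of the data.

\begin{theorem}\label{th:3}
Let $Q$ be a Stieltjes matrix, let $\tau\in\bR^n$, and let $\lambda,\sigma,\eps>0$, all data being rational.
\begin{itemize}
\item[\bf(i)] A rational $x^{(0)}$ with $E_\tau(x^{(0)})\le\eps$ can be computed deterministically in time polynomial in the binary length of $(Q,\tau,\lambda,\sigma,\eps)$.
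\item[\bf(ii)] For this initial value, $E_\tau(x^{(\infty)})\le\eps$. It succeeds whenever $\eps<\Delta(\tau)$.
\item[\bf(iii)] Let the eigenvalues of $\frac{\sigma^2}\lambda Q$ lie in $[1/K,K]$, let $0<r\le1$, and suppose that
\[
\eps<\frac{\lambda\kappa^3}{32},\qquad\text{where }\ \kappa:=\frac{r^2}{48nK^4}.
\]
Let $\tau=\tau^0+tu$ with $Qu\ge\frac\lambda\sigma\one$, and suppose that $|t-t_i^\pm|>r$ for all $2n$ thresholds of this line. Then $P(\tau)$ is a single point $x^*$, and for all $k\ge1$,
\[
\sign x^{(k)}=\sign x^*,\qquad
\|x^{(k+1)}-x^*\|_Q\le\Big(1-\frac\kappa{2K}\Big)\|x^{(k)}-x^*\|_Q.
\]
\end{itemize}
\end{theorem}

The proof is in Section \ref{sec:4}.

\begin{remark}\rm
One may take $K=\max\{\frac{\sigma^2}\lambda\tr Q,\frac\lambda{\sigma^2}\tr Q^{-1}\}$. Thus time polynomial in the input length and $\log(1/r)$ confines failure, on every line as in (iii), to $2n$ intervals of length $2r$. The construction uses neither the line nor its thresholds.

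Since $f_\sigma$ is even, Theorems \ref{th:2} and \ref{th:3} also apply, after the substitution $x\mapsto Dx$, whenever $DQD$ is a Stieltjes matrix for a diagonal matrix $D$ with entries $\pm1$. This includes all positive definite tridiagonal matrices.
\end{remark}

In one variable the exceptional intervals can be avoided altogether, and the rule of Lemma \ref{lem:LLL} (iii) can be applied without computing $\bar\tau$ or $W_0$. The elimination of the exponential in the proof was used at the point $\tau=\sqrt{2\lambda}$ in \cite[Corollary 2.15]{LZL}.

\begin{theorem}\label{th:4}
Let $n=1$, $Q=1$, $\lambda>\sigma^2$ and $\tau>0$. Put $D:=\tau^2+\sigma^2-2\lambda$ and, if $D>0$, $y:=\tau-\sigma+\sqrt D$. Then $\tau>\bar\tau$ if and only if
\begin{equation}\label{eq:test}
D>0\quad\text{and}\quad y+\frac\lambda\sigma e^{-y/\sigma}>\tau.
\end{equation}
Hence the initial value that equals $\tau$ when \eqref{eq:test} holds, and $0$ otherwise, always succeeds.
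\end{theorem}

\begin{proof}
Replacing $(\tau,\lambda)$ by $(\tau/\sigma,\lambda/\sigma^2)$, we may assume $\sigma=1$. Let $l:=\ln\lambda>0$. If $\tau\le1+l$, then $\tau\le\bar\tau$ and $D\le2(1+l+l^2/2-e^l)<0$, so both conditions are false.

Let $\tau>1+l$. Then $\omega:=\tau-x_1(\tau)=\lambda e^{-x_1(\tau)}$ lies in $(0,1)$ and satisfies $\omega e^{-\omega}=\lambda e^{-\tau}$. Also,
\[
2\big(F_\tau(x_1(\tau))-F_\tau(0)\big)=2\lambda-2\omega+\omega^2-\tau^2=(1-\omega)^2-D.
\]
By Lemma \ref{lem:scalar}, $\tau>\bar\tau$ if and only if $D>0$ and $1-\sqrt D<\omega$. The function $se^{-s}$ is strictly increasing on $(-\infty,1]$. So the last inequality is equivalent to $(1-\sqrt D)e^{\sqrt D-1}<\lambda e^{-\tau}$, that is, to $\tau-y<\lambda e^{-y}$. The final claim is Lemma \ref{lem:LLL} (iii).
\end{proof}

For example, let $\lambda=2$ and $\sigma=1$. Then $y+2e^{-y}\approx1.7568$ at $\tau=1.76$, and $y+2e^{-y}\approx1.7777$ at $\tau=1.77$. This agrees with the value $\bar\tau\approx1.76295$ in \cite[Table I]{LZL}.

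\section{Proofs of Theorems \ref{th:1}, \ref{th:2} and \ref{th:3}}\label{sec:4}

We prove four lemmas and then the theorems. The first lemma adapts the classical method of sub- and supersolutions \cite{Amann}. In the setting of Theorem \ref{th:2}, call $x\ge0$ a \emph{subsolution} at $t$ if $h_j(x)\le t$ for all $j\in\supp x$. Call it a \emph{supersolution} if $h_j(x)\ge t$ for all $j$.

\begin{lemma}\label{lem:order}
In the setting of Theorem \ref{th:2}, let $\underline x(t)$ and $\overline x(t)$ be the limits of IRL1 from $0$ and from $tu$, respectively.
\begin{itemize}
\item[\bf(i)] If $0\le x\le x'$ and $0<t\le t'$, then $0\le T_{tu}(x)\le T_{t'u}(x')\le t'u$.
\item[\bf(ii)] Every critical point of $F_{tu}$ is both a subsolution and a supersolution.
\item[\bf(iii)] The point $\overline x(t)$ is the largest subsolution, and $\underline x(t)$ is the smallest supersolution.
\end{itemize}
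\end{lemma}

\begin{proof}
We use the following comparison principle:
\begin{equation}\label{eq:comp}
y,z\ge0\ \text{ and }\ (Qy)_j\le(Qz)_j\ \text{ for all }j\in\supp y\quad\Longrightarrow\quad y\le z.
\end{equation}
Indeed, $d:=(y-z)_+$ is supported in $\supp y$, so
\[
0\ge d^TQ(y-z)=d^TQd-d^TQ(z-y)_+\ge d^TQd.
\]

Since $Q\tau>0$ and $Q_{ij}\le0$ for $i\neq j$, replacing $y$ by $(|y_i|)_i$ does not increase the objective in Algorithm \ref{alg}. By uniqueness, $y=T_{tu}(x)$ is nonnegative for every $x\in\bR^n$. By \eqref{eq:opt},
\[
(Qy)_j\ge tv_j-w(x_j)\ \text{ for all }j,\quad\text{with equality for }j\in\supp y.
\]
Taking $y=x$ gives (ii). As $w$ is positive and decreasing on $[0,\infty)$, \eqref{eq:comp} gives (i). It also gives $x\le T_{tu}(x)\le tu$ for a subsolution $x$, and $T_{tu}(x)\le x$ for a supersolution $x$. By (i) and induction, the iterates from $tu$ stay above every subsolution, and those from $0$ stay below every supersolution. Their limits are critical, so (iii) follows from (ii).
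\end{proof}

In the next three lemmas $Q$ is a Stieltjes matrix and $\lambda=\sigma=1$. This normalization loses nothing. The substitution $x\mapsto x/\sigma$, $\tau\mapsto\tau/\sigma$, $Q\mapsto\sigma^2Q/\lambda$ divides $F_\tau$ by $\lambda$, commutes with Algorithm \ref{alg} and preserves rationality. We write $F=F_\tau$ and $E=E_\tau$.

\begin{lemma}\label{lem:basin}
Let $K$, $r$, $\kappa$ and $\tau=\tau^0+tu$ be as in Theorem \ref{th:3} (iii). Its conclusions hold for every $x^{(0)}$ with $E(x^{(0)})<\kappa^3/32$.
\end{lemma}

\begin{proof}
Choose $r'>r$ such that $[t-r',t+r']$ contains no threshold. If $\|c\|\le r$, then $Qu\ge\one$ gives
\[
Q\tau(t-r')<Q\tau+c<Q\tau(t+r').
\]
By Proposition \ref{prop} (ii) and (iii), the points of $P(\tau+Q^{-1}c)$ have a sign vector that does not depend on $c$. By Lemma \ref{lem:H} (iii), this set is a single point $x^c$. It is the minimizer of $F(x)-c^Tx$. Let $x^*$ be this point for $c=0$, and let $S:=\supp x^*$.

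\emph{Step 1: margins.} Let $i\notin S$ and $c=\pm re_i$, where $e_i$ is the $i$-th unit vector. Then $c^Tx^c=c^Tx^*=0$, so $x^c=x^*$. Applying \eqref{eq:opt} for both signs gives
\begin{equation}\label{eq:margin}
|(Q(\tau-x^*))_i|\le1-r\qquad(i\notin S).
\end{equation}
Next let $i\in S$, $c=-r\sign(x_i^*)e_i$ and $d=x^c-x^*$. Lemma \ref{lem:H} gives $c=\bar Hd$ with $0\preceq\bar H\preceq KI$. Hence
\[
r(|x_i^*|-|x_i^c|)=c^Td=d^T\bar Hd\ge\|\bar Hd\|^2/K=r^2/K.
\]
Thus $|x_i^*|\ge a:=r/K$ for all $i\in S$.

\emph{Step 2: $H(x^*)\succeq\kappa I$.} Let $d\in\bR^S$ with $\|d\|=a$, and put $\omega:=\sum_iw(x_i^*)d_i^2$. If $\omega\le a^2/(2K)$, then $d^TH(x^*)d\ge a^2/(2K)\ge\kappa a^2$. Otherwise Lemma \ref{lem:H} (i), the bound $w\le1$ and the Cauchy--Schwarz inequality give
\[
d^TH(x^*)d\ge\frac1{12}\sum_iw(x_i^*)d_i^4\ge\frac{\omega^2}{12n}\ge\frac{a^4}{48nK^2}=\kappa a^2.
\]

\emph{Step 3: the iterates stay near $x^*$.} By Lemma \ref{lem:H} (ii), $c^T(x^c-x^*)\ge\frac\kappa2\|x^c-x^*\|^2$, so $\|x^c-x^*\|\le2\|c\|/\kappa$. For every $y$, optimality of $x^c$ now gives
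\[
E(y)\ge c^T(y-x^c)\ge c^T(y-x^*)-2\|c\|^2/\kappa.
\]
If $\|y-x^*\|\ge\kappa/2$, take $c$ of length $\kappa^2/8\le r$ in the direction of $y-x^*$. This yields $E(y)\ge\kappa^3/32$. By \eqref{eq:descent}, it follows that $\|x^{(k)}-x^*\|<\kappa/2$ for all $k\ge0$.

\emph{Step 4: contraction.} The signs of $x^{(k)}$ and $x^*$ agree on $S$, because $\kappa/2<a$. For $i\notin S$, \eqref{eq:margin} and $K\kappa<r$ give
\[
|(Q(\tau-x^{(k+1)}))_i|\le1-r+K\kappa/2<1-\kappa/2\le w(x_i^{(k)}).
\]
Hence $x_i^{(k+1)}=0$ by \eqref{eq:opt}. For $k\ge1$, \eqref{eq:opt} and the mean value theorem give
\[
Q_{SS}(x^{(k+1)}-x^*)=D(x^{(k)}-x^*),\qquad D=\diag(w(z_i))_{i\in S},
\]
with $|z_i-x_i^*|<\kappa/2$. By Step 2,
\[
0\preceq D\preceq Q_{SS}-\frac\kappa2I\preceq\Big(1-\frac\kappa{2K}\Big)Q_{SS}.
\]
So $Q_{SS}^{-1/2}DQ_{SS}^{-1/2}$ has norm at most $1-\frac\kappa{2K}$, which proves the rate.
\end{proof}

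We now construct the initial value. The idea is to cover the space by boxes whose sides are small relative to their distance from the coordinate hyperplanes. On a nearly optimal box, Lemma \ref{lem:H} (i) shows that a very small separable quadratic makes the Hessian positive definite at the minimizer. This lets us evaluate such boxes more accurately than we knew them before, and submodularity then lets us discard the worse ones. Convexification by separable quadratics is familiar from the $\alpha$BB method \cite{Adjiman}, and the accumulation of implications from submodular minimization \cite{IFF}.

Let the data be rational, with $\eps\le1$. Put $K:=\max\{\tr Q,\tr Q^{-1}\}$, and let $R$ be the least power of two with $R\ge\|\tau\|_\infty+nK$. By \eqref{eq:bound}, $P(\tau)\subseteq[-R,R]^n$. On this cube $F$ is Lipschitz for $\|\cdot\|_\infty$ with constant $M:=3nKR$. Let $\ell$ be the largest number of the form $2^{-j}$ with $\ell\le\eps/(4M)$, and let $\eta:=1/(7n^2)$.

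Cut each interval $[2^j\ell,2^{j+1}\ell]\subseteq[\ell,R]$ into $7n^2$ equal closed intervals. Add their mirror images and the set $\{0\}$. List these \emph{cells} from left to right as $I_1,\dots,I_N$, where $N=1+14n^2\log_2(R/\ell)$. For $I_p\ne\{0\}$, let $\rho_p$ be the endpoint nearest to $0$, and put $\pi_p(t):=(t-\rho_p)^2/\rho_p^2$. The length of such a cell lies between $\eta\ell$ and $\eta|\rho_p|$, so $0\le\pi_p\le\eta^2$ on $I_p$. For the cell $\{0\}$ put $\pi_p:=0$.

For $m\in[N]^n$ define
\[
B_m:=\prod_{i=1}^nI_{m_i},\qquad V(m):=\min_{B_m}F,\qquad V^*:=\min_mV(m).
\]
Setting to zero the entries of modulus less than $\ell$ in a point of $P(\tau)$ shows that $V^*\le\min F+\eps/4$. For a rational $\delta\ge\eps/4$ define also
\[
G_m(x):=F(x)+4\delta\sum_{i=1}^n\pi_{m_i}(x_i),\qquad U(m):=\min_{B_m}G_m,\qquad\gamma:=4n\eta^2\delta.
\]
Then $V\le U\le V+\gamma$ and $\gamma\le\delta$. In particular,
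\begin{equation}\label{eq:3delta}
V(m)\le V^*+\delta\quad\Longrightarrow\quad U(m)\le\min F+3\delta.
\end{equation}

\begin{lemma}\label{lem:eval}
Suppose that $V(m)\le V^*+\delta$, and let $\xi>0$ be rational. In time polynomial in the length of $(Q,\tau,\eps,\delta,\xi)$, one can compute a rational point $y\in B_m$ and a rational number $\widehat U(m)$ with
\[
G_m(y)\le U(m)+\xi,\qquad|\widehat U(m)-U(m)|\le\xi.
\]
\end{lemma}

\begin{proof}
Discard the coordinates whose cell is $\{0\}$. If none remains, the claim is trivial. Otherwise $G:=G_m$ is smooth on $B_m$. Let $z$ minimize $G$ on $B_m$. By \eqref{eq:3delta}, $E(z)\le3\delta$.

If $\sum_id_i^2/\rho_{m_i}^2=1$, then $|d_i|\le|z_i|$ for all $i$, and Lemma \ref{lem:H} (i) gives $d^TH(z)d\ge-6\delta$. Therefore
\[
\nabla^2G(z)=H(z)+8\delta\diag(\rho_{m_i}^{-2})\succeq2\delta\diag(\rho_{m_i}^{-2})\succeq2\delta R^{-2}I.
\]
We may decrease $\xi$ so that $\xi\le\min\{1,\delta/(2R^2)\}$. Then $\nabla^2G(z)\succeq4\xi I$. On $B_m$ we have $\|\nabla G\|_1\le M':=M+8n\delta/\ell$.

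Call $y\in B_m$ \emph{good} if $G(y)\le U(m)+\xi/2$. We run the ellipsoid method. A proposed point $y\notin B_m$ is answered with the outer normal of a violated bound. For $y\in B_m$, compute a rational symmetric matrix $\widehat H$ within $\xi$ of $\nabla^2G(y)$ in the spectral norm. Test by symmetric Gaussian elimination whether $\widehat H\succeq\xi I$.

{\bf Case 1: the test fails.} The elimination yields a rational $d$ with $d^T\widehat Hd<\xi\|d\|^2$. The function
\[
\chi(x):=-d^T\nabla^2G(x)d/\|d\|^2
\]
is convex on $B_m$, and $\|\nabla\chi\|_1\le1$. It satisfies $\chi(y)>-2\xi$ and $\chi(z)\le-4\xi$. So $g_0:=\nabla\chi(y)$ satisfies $g_0^T(z-y)\le-2\xi$.

{\bf Case 2: the test succeeds.} Then $\nabla^2G\succeq0$ at $y$ and at $z$. By concavity the same holds on the segment joining them, so $G$ is convex on that segment. Hence $g_0:=\nabla G(y)$ satisfies $g_0^T(z-y)\le G(z)-G(y)$. This is less than $-\xi/2$ unless $y$ is good.

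In both cases answer with a rational $g\ne0$ such that $\|g-g_0\|_1\le\xi/(8R)$. Then $\|g\|_1\le2M'$, and $g^T(z-y)\le-\xi/4$ unless $y$ is good. Let $Z\subseteq B_m$ be a cube that contains $z$ and has side $s:=\min\{\eta\ell,\xi/(8M')\}$. As long as no good point has been proposed, every answer satisfies $g^T(x-y)\le0$ on $Z$. By Lemma \ref{lem:ell}, a good point is proposed within a known polynomial number of rounds.

Run that many rounds. Evaluate $G$ to within $\xi/4$ at each proposed point that lies in $B_m$, and return the least computed value together with its point. These satisfy the two required inequalities. The only irrational numbers involved are values $e^{-t}$ at rational $t\ge0$, which can be approximated to any given number of binary places in polynomial time.
\end{proof}

Call $\cL\subseteq[N]^n$ \emph{$\delta$-admissible} if it is given by a list of implications, contains a minimizer of $V$, and satisfies $V(m)\le V^*+\delta$ for all $m\in\cL$.

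\begin{lemma}\label{lem:halve}
Let $\delta\ge\eps/4$. From a $\delta$-admissible set $\cL$ one can compute a $\delta/2$-admissible set in time polynomial in the length of $(Q,\tau,\eps,\delta)$.
\end{lemma}

\begin{proof}
\emph{Step 1: $U$ is submodular.} Let $x\in B_m$ and $x'\in B_{m'}$. If $m_i<m_i'$, then $x_i\le x_i'$. If $m_i=m_i'$, then $x_i$ and $x_i'$ lie in the same cell. Hence $x\vee x'\in B_{m\vee m'}$ and $x\wedge x'\in B_{m\wedge m'}$, and passing from $(x,x')$ to $(x\vee x',x\wedge x')$ leaves the sum of the $\pi$-terms unchanged. Since $F$ is submodular,
\[
G_{m\vee m'}(x\vee x')+G_{m\wedge m'}(x\wedge x')\le G_m(x)+G_{m'}(x').
\]
Taking $x$ and $x'$ optimal proves the claim.

\emph{Step 2: a rational substitute for $U$.} Put $\xi:=\gamma/(3n^2N^2)$ and $|m|:=\sum_im_i$. For $m\in\cL$ let
\[
W(m):=\widehat U(m)-2\xi|m|^2,
\]
where $\widehat U$ is computed by the deterministic procedure of Lemma \ref{lem:eval}. For incomparable $m$ and $m'$,
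\[
|m\vee m'|^2+|m\wedge m'|^2-|m|^2-|m'|^2=2(|m|-|m\wedge m'|)(|m'|-|m\wedge m'|)\ge2.
\]
So in the submodular inequality the quadratic term gains at least $4\xi$, which covers the four errors of $\widehat U$. For comparable $m$ and $m'$ the inequality is an identity. Thus $W$ is submodular on $\cL$. Moreover $|W-U|\le\gamma$, so
\begin{equation}\label{eq:W}
V-\gamma\le W\le V+2\gamma\quad\text{on }\cL.
\end{equation}

\emph{Step 3: new implications.} Let $W^*:=\min_{\cL}W$ and
\[
A:=\{a\in\cL:W(a)\le W^*+3\gamma\}.
\]
By \eqref{eq:W}, $V^*-\gamma\le W^*\le V^*+2\gamma$, and $A$ contains every minimizer of $V$ that lies in $\cL$. For all $i,j\in[n]$ and $p,q\in[N]$, minimize $W$ over $\{a\in\cL:a_i\ge p,\ a_j\le q\}$ by Lemma \ref{lem:SFM}. If this set does not meet $A$, record the implication ``$m_i\ge p\Rightarrow m_j>q$''. Let $\cL'\subseteq[N]^n$ be the set defined by the recorded implications. Then $A\subseteq\cL'$.

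\emph{Step 4: $\cL'$ is $\delta/2$-admissible.} We use the description of a sublattice by pairs of coordinates \cite{Topkis76}. Let $m\in\cL'$. For each pair $i,j$, the implication with $(p,q)=(m_i,m_j)$ is violated by $m$, so it was not recorded. Hence there is $a^{ij}\in A$ with $a^{ij}_i\ge m_i$ and $a^{ij}_j\le m_j$. The vector $\bigwedge_ja^{ij}$ is at most $m$ and agrees with $m$ in coordinate $i$. Therefore
\[
m=\bigvee_{i=1}^n\bigwedge_{j=1}^na^{ij}\in\cL.
\]
The function $W-W^*$ is nonnegative and submodular on $\cL$, so it is subadditive under both $\vee$ and $\wedge$. Thus $W(m)\le W^*+3n^2\gamma$. By \eqref{eq:W},
\[
V(m)-V^*\le(3n^2+3)\gamma\le24n^3\eta^2\delta\le\delta/2.
\]
The construction uses $n^2N^2+1$ submodular minimizations, each of polynomial cost.
\end{proof}

We can now prove the three theorems.

\medskip
\noindent{\bf Proof of Theorem \ref{th:1}.}
The function $\lambda f_\sigma(t)+\frac\lambda{2\sigma^2}t^2$ is convex. So under (i), $F_\tau$ is convex and all its critical points are minimizers. Proposition \ref{prop} (i) then gives (ii). Clearly (ii) implies (iii).

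Assume (iii). Let $x^{(k)}(\tau)$ be the iterates and $p(\tau)\in P(\tau)$ their limit. We first show that $p$ is continuous. Fix $\tau$. By Lemma \ref{lem:H} (iii), $P(\tau)$ is finite. So for every small $\rho>0$, the function $E_\tau$ is positive on the shell
\[
\Sigma:=\{x:\rho\le\|x-p(\tau)\|\le2\rho\}.
\]
Choose $\eps_0>0$ smaller than both $\mu\rho^2/2$ and $\min_\Sigma E_\tau$. Choose $k$ so large that
\[
\|x^{(k)}(\tau')-p(\tau)\|<\rho,\qquad E_{\tau'}(x^{(k)}(\tau'))<\eps_0<\min_\Sigma E_{\tau'}
\]
hold for $\tau'=\tau$. The map $x^{(k)}(\cdot)$ is continuous, and $E_{\tau'}(x)$ is jointly continuous by \eqref{eq:bound}. Hence these inequalities hold for all $\tau'$ near $\tau$. For such $\tau'$, \eqref{eq:descent} shows that all later iterates avoid $\Sigma$ and all later steps are shorter than $\rho$. The iterates therefore cannot cross $\Sigma$, and $\|p(\tau')-p(\tau)\|\le\rho$. So $p$ is continuous.

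We finish with the fixed-point argument known from the theory of Chebyshev sets. Let $z\in\bR^n$. By \eqref{eq:bound}, the continuous map $\tau\mapsto z+\tau-p(\tau)$ sends the closed ball of radius $C_0$ about $z$ into itself. Brouwer's theorem gives $\tau$ with $p(\tau)=z$. Hence $H(z)\succeq0$ by Lemma \ref{lem:H} (iii). Taking $z=s\one$ and letting $s\downarrow0$ yields $Q\succeq\frac\lambda{\sigma^2}I$, which is (i).\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{th:2}.}
For $0\ne x\ge0$ we have $\sum_jx_jv_jh_j(x)>0$, so $\alpha_i\ge0$. Taking $x=0$ shows that $\beta_i>0$. By Lemma \ref{lem:order} (iii), $\overline x_i(t)>0$ exactly when some subsolution has $x_i>0$. This is true for $t>\alpha_i$ and false for $t<\alpha_i$. Likewise, $\underline x_i(t)=0$ exactly when some supersolution has $x_i=0$. This is true for $t<\beta_i$ and false for $t>\beta_i$. Thus (iii) holds, and $\beta_i<\infty$ by \eqref{eq:bound}.

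By Lemma \ref{lem:order}, every critical point $x$ of $F_{tu}$ satisfies
\begin{equation}\label{eq:sandwich}
\underline x(t)\le x\le\overline x(t).
\end{equation}
Since $P(0)=\{0\}$, we have $t_i^-\le0\le\bar t_i$. Applying \eqref{eq:sandwich} to the points of $P(tu)$ gives $\alpha_i\le\bar t_i\le\beta_i$.

(ii) By Lemma \ref{lem:order} (i), every iterate is nondecreasing in $t$, and so is the limit $x^{(\infty)}(t)$. This gives the numbers $\theta_i$, which lie in $[\alpha_i,\beta_i]$ by \eqref{eq:sandwich}. Let $t$ differ from all $\theta_i$ and $\bar t_i$. Then $x:=x^{(\infty)}(t)$ is nonnegative with support $S=\{i:\theta_i<t\}$. The unique point of $P(tu)$ is nonnegative with support $\{i:\bar t_i<t\}$. The two supports differ exactly when $t$ lies between $\theta_i$ and $\bar t_i$ for some $i$, and in that case the initial value fails.

Suppose that the supports agree. By Lemma \ref{lem:H} (iii), it remains to show that $H(x)\succeq0$, and we may assume $S\ne\emptyset$. Choose $t'\in(0,t)$ such that $[t',t]$ contains no $\theta_i$. Then $x':=x^{(\infty)}(t')$ has support $S$, and $d:=x-x'\ge0$. Subtract the equations \eqref{eq:opt} for $x$ and $x'$. Since $w(x_j')-w(x_j)\ge w(x_j)d_j/\sigma$ by convexity, we obtain
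\[
0<(t-t')v_j=(Qd)_j-\big(w(x'_j)-w(x_j)\big)\le(H(x)d)_j\qquad(j\in S).
\]
The off-diagonal entries of $H(x)$ are nonpositive. Taking absolute values in the Rayleigh quotient shows that its least eigenvalue $\nu$ has an eigenvector $y\ge0$. Then $\nu\,y^Td=y^TH(x)d>0$ and $y^Td\ge0$, so $\nu>0$.

(i) If $t\notin\bigcup_i[\alpha_i,\beta_i]$, then (ii) and (iii) show that $\underline x(t)$ and $\overline x(t)$ both equal the unique point of $P(tu)$. By \eqref{eq:sandwich}, this is the only critical point.\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{th:3}.}
Normalize to $\lambda=\sigma=1$. This replaces $\eps$ by $\eps/\lambda$, which we may decrease to be at most $1$. Let $J$ be the least nonnegative integer with $\delta_0:=2^J\eps/4\ge2MR$. The set $[N]^n$ is $\delta_0$-admissible. After $J$ applications of Lemma \ref{lem:halve}, we have an $\eps/4$-admissible set. Find an element $m$ of it by Lemma \ref{lem:SFM}, and apply Lemma \ref{lem:eval} with $\delta=\xi=\eps/4$. By \eqref{eq:3delta}, the resulting point $x^{(0)}$ satisfies
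\[
F(x^{(0)})\le G_m(x^{(0)})\le U(m)+\eps/4\le\min F+\eps.
\]
The numbers $J$ and $N$ and the lengths of all parameters are polynomial in the input length. Each list of implications has at most $n^2N^2$ members. This proves (i). Statement (ii) follows from \eqref{eq:descent} and Proposition \ref{prop} (i), and (iii) follows from Lemma \ref{lem:basin}.\hfill$\Box$

\section{Conclusions}\label{sec:5}

The scalar theory of Lin, Li and Liu extends to coupled variables. The condition $\lambda\le\sigma^2$ becomes $\lambda\le\sigma^2\lambda_{\min}(Q)$, and it is necessary even for continuous adaptive rules. For Stieltjes matrices, the one interval of failure becomes a union of at most $n$ intervals, and suitable initial values can be computed in polynomial time.

These results have limits. Theorem \ref{th:2} assumes $Q\tau>0$, which makes the iteration order preserving. The construction in Theorem \ref{th:3} has a running time of high polynomial degree and is not proposed as a practical method. Within distance $r$ of a threshold it still gives an $\eps$-optimal critical point, but we have no explicit lower bound for $\Delta(\tau)$ at the thresholds themselves when $n\ge2$.

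\end{document}
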